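# Tight Hardness of Machine Minimization for the Job Interval Selection Problem with $k$ Intervals per Job

Claude

*Autonomous unpublished manuscript*

In the job interval selection problem with $k$ intervals per job (JISP$k$), each job lists at most $k$ time intervals and can be run in any one of them. If all jobs fit on $C$ identical machines, then a simple rounding of a linear program schedules them on $kC$ machines. We prove that this is asymptotically best possible. For every $\epsilon>0$, and all fixed $k\ge2$ and $C\ge1$ whose product is large enough in terms of $\epsilon$, it is NP-hard to distinguish instances that fit on $C$ machines from instances that need at least $(1-\epsilon)kC$ machines. Hence, unless P = NP, the best approximation ratio for minimizing the number of machines is exactly $k$, for every fixed $k\ge 2$. For large $k$, the lower bound applies even when all jobs fit on one machine. It holds for laminar families of intervals, and it survives any constant increase in machine speed, provided that jobs are not preempted.

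*Key words:* scheduling; interval selection; machine minimization; resource augmentation; hardness of approximation

## 1. Introduction

**Problem statement and motivation.** An instance of the job interval selection problem (JISP) consists of $n$ jobs, each with a list of time intervals. A job is run by selecting one interval from its list. In JISP$k$, every list has at most $k$ entries. A set of selected intervals can be run on $C$ identical machines exactly when no point lies in more than $C$ of them. In *throughput maximization*, the machines are given and we run as many jobs as we can. In *machine minimization*, all jobs must be run, and we denote by OPT the least number of machines that suffices.

Machine minimization for JISP$k$ has an immediate $k$-approximation: solve the natural linear program, and give each job its interval of largest fractional value. This argument never uses the fact that the options of a job are intervals. For throughput, Chuzhoy, Ostrovsky, and Rabani [8] showed that this fact is valuable. They cut the time line into nearly independent blocks, and thereby overcame the integrality gap of the natural linear program. We ask whether the structure of the line also helps when no job may be dropped. In throughput terms, how many machines does an efficient algorithm need in order to match the optimal schedule on $C$ machines?

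**Our results.** We show that the answer is $(1-o(1))kC$ as $kC\to\infty$, unless P = NP. Precisely, for every $\epsilon>0$ there is $M_0$ such that, for all fixed $k\ge2$ and $C\ge1$ with $kC\ge M_0$, it is NP-hard to distinguish
$$\mathrm{OPT}\le C\qquad\text{from}\qquad \mathrm{OPT}\ge(1-\epsilon)kC$$
in JISP$k$ (Theorem 3.1). The two ends of this range are of particular interest.

- For every fixed $k\ge2$, it is NP-hard to approximate OPT within $k-\epsilon$, even with an additive constant. In particular, the ratio 2 is optimal when each job has two intervals.
- For every sufficiently large fixed $k$, it is NP-hard to schedule on fewer than $(1-\epsilon)k$ machines a set of jobs that fits on one machine.

In the hard instances, any two intervals are nested or disjoint, and all intervals of a job have the same length. The bound persists if the algorithm's machines are faster by any constant factor, with no preemption. If NP has no quasi-polynomial time algorithms, the one-machine bound also holds for $k=\lfloor(\log_2 n)^\gamma\rfloor$, where $\gamma>0$ is an absolute constant.

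For completeness, Section 4 gives the elementary argument that $kC$ machines suffice to match the optimal weighted throughput of $C$ machines. We do not determine the exact number of machines needed for small $kC$, nor the best ratio for throughput without extra machines.

**Previous work.** Deciding whether all jobs fit on one machine takes polynomial time for $k=2$ and is NP-complete for $k=3$ (see [14, 16]). Spieksma [19] showed that throughput maximization is MAX SNP-hard for JISP2, and that a greedy algorithm has ratio 2 for JISP. Chuzhoy, Ostrovsky, and Rabani [8] obtained ratios arbitrarily close to $e/(e-1)$ for JISP and to $k^k/(k^k-(k-1)^k)$ for JISP$k$. For jobs given by a release date, a deadline, and a processing time, the ratio was improved by Im, Li, and Moseley [13], by Armbruster et al. [1], and most recently to $12/11+\epsilon$ by Cherniavskii et al. [5].

For machine minimization with arbitrary lists, randomized rounding [17] gives ratio $O(\log n/\log\log n)$. Better ratios are known when each job has a single time window [6, 9]. The work closest to ours is that of Chuzhoy and Naor [7]. They combined probabilistically checkable proofs with layers of nested intervals, and proved $\Omega(\log\log n)$-hardness for arbitrary lists unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$. Their result does not determine the ratio for any fixed $k\ge2$, and we know of no earlier result that does.

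If the options of a job are arbitrary sets of resources, the factor $k$ is known to be optimal. This follows from the work of Austrin, Guruswami, and Håstad [4] for $k=2$, and of Guruswami and Lee [11] for all $k$. These reductions need options that overlap in arbitrary patterns, which intervals cannot do.

**Our methods.** The instance encodes a game tree. A node of the tree owns a fixed number of disjoint segments of the line, and has many jobs with intervals inside these segments. Given a schedule, we descend the tree. At each node we pick several intervals used by the schedule, and move to a child whose segments lie inside them. Eventually some segment lies under $(1-\epsilon)kC$ picked intervals.

A satisfiable formula must yield a schedule of load at most $C$ along every such descent. In this schedule, each job makes a pseudo-random choice, obtained by hashing part of the satisfying assignment. If the formula is unsatisfiable, we can steer the descent so that almost all picks are nearly independent of the choices that any locally consistent assignment would make. Such an assignment shares only about a $1/k$ fraction of the picks. This is the source of the factor $k$.

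The main difficulty is that this holds only on average, whereas the load must be at most $C$ at every point. The good schedule must therefore react to the load above it, using only the $k$ intervals of each job. Section 2 isolates this task as a balancing game, and gives two rules that lose with extremely small probability. Section 3 turns these rules into a reduction.

We borrow several tools. Nesting a proof system on the line is due to [7], and composing one along a tree is in the spirit of Halperin and Krauthgamer [12]. Our multi-prover system is a variant of Feige's [10]. The use of logarithmically many copies of an expander for on-line matching appears in [15].

Throughout, intervals are half-open, and $[k]=\{1,\dots,k\}$.

## 2. A Balancing Game

Fix a rational $\epsilon\in(0,1/2]$ and integers $k\ge2$, $C\ge1$. Put
$$M=kC,\qquad m=\lceil(1-\epsilon)M\rceil,\qquad R=km .$$
Then $m\le M$ and $M\le R\le k^2C\le M^2$. The phrase "for large $M$" means that $M$ exceeds a constant depending only on $\epsilon$.

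The game has $w$ *players* and $kw$ *columns*, where $w$ is chosen below. A column is a pair $(b,x)\in[k]\times[w]$, and $b$ is its *track*. A *layout* specifies a permutation $g_{\tau,b}$ of $[w]$ for every round $\tau\in[R]$ and track $b$. In round $\tau$, the *group* of player $i$ consists of the $k$ columns
$$c_\tau(i,b)=(b,g_{\tau,b}(i)),\qquad b\in[k].$$
The groups of a round partition the columns.

In round $\tau$, every player $i$ *picks* a track $o_i$, and thereby the column $c_\tau(i,o_i)$. Some of the picks are *hits*. In the reduction, a pick will be an interval used by an arbitrary schedule, and a hit will be a pick that the good schedule uses as well.

A *state* is a triple $(\tau,y,p)$. Here $\tau$ is the round about to be played, $y_c\le m$ is the number of picks so far in column $c$, and $p_c\le C$ is the number of hits. The initial state is $(1,0,0)$. A state is *final* if $y_c=m$ for some $c$. Since $\sum_cy_c=w(\tau-1)$, every non-final state has $\tau\le R$.

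A *rule* assigns to every non-final state and every player $i$ a probability vector $r^i=(r^i_1,\dots,r^i_k)$. A non-final state is *safe* if $r^i_b>0$ implies $p_{c_\tau(i,b)}<C$, for all $i$ and $b$. Otherwise it is *unsafe*. Put $\beta=1/(kwR)$.

**DEFINITION 2.1** *A* fair play *is a random sequence of rounds, starting from the initial state. Before each round the play may stop, as a function of the past, and it must stop if the state is final or unsafe. (The past may contain more information than the states.) If the round is played, then the following hold, conditioned on the past.*

1. *The outcomes of the $w$ players are independent. The outcome of a player is its pick, together with whether the pick is a hit.*
2. *Player $i$ can have a hit on track $b$ only if $r^i_b>0$.*
3. *At most one player, determined by the past, is* exceptional. *Every other player $i$ satisfies, for all $b$,*
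$$\Pr[o_i=b\text{ and the pick is a hit}]\le r^i_b\Pr[o_i=b]+\beta .$$

*The play* fails *if it stops in an unsafe state.*

Our goal is a layout and a rule under which every fair play fails with probability at most $\exp(-R\ln^3M)$. Both of our rules are analyzed with the following observation.

**LEMMA 2.1** *For each round $\tau$ and player $i$, let $\Phi_{\tau,i}\ge0$ be determined by the past and by the outcome of $i$ in round $\tau$. Let $\Phi_{\tau,i}=1$ if the round is not played. If $a\ge1$ and $\prod_iE[\Phi_{\tau,i}\mid\text{past}]\le a$ in every round, then $E[\prod_{\tau,i}\Phi_{\tau,i}]\le a^R$.*

PROOF. By independence, the product of the factors of one round has conditional expectation at most $a$. Apply this to rounds $R,R-1,\dots,1$ in turn. □

**The first rule:** Assume that $C\ge k^3$, so that $C\ge M^{3/4}$. Let $w$ be a prime with $R\le w\le2R$. Identify $[w]$ with $\mathbb Z_w$, and put $g_{\tau,b}(i)=i+b\tau$. Distinct columns $(b,x)$ and $(b',x')$ share a group in round $\tau$ only if $b\ne b'$ and $x-x'\equiv(b-b')\tau \pmod w$. Hence *two distinct columns share a group in at most one round*.

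Call a column $c$ *closed* if $p_c\ge(1-\epsilon/4)C$. If the group of player $i$ has no closed column, then $r^i$ is uniform. Otherwise $r^i$ puts probability one on a column of the group with the fewest hits, with ties broken by track number.

A hit is *ordinary* if its player is not exceptional and the player's group has no closed column at the start of the round. Put $D=\lceil32k^2\epsilon^{-2}\ln^3M\rceil$. Since $k^2\le C^{2/3}$, we have $2D\le\epsilon C/8$ for large $M$.

**LEMMA 2.2** *For large $M$, with probability at least $1-\exp(-R\ln^3M)$, fewer than $D$ columns receive $(1-\epsilon/2)C$ or more ordinary hits.*

PROOF. Fix a set $X$ of $D$ columns, and let $\eta=\epsilon/4$. Define $\Phi_{\tau,i}$ to be

- $(1+\eta)/(1+\eta/k)$, if the pick of $i$ is an ordinary hit in $X$;
- $1/(1+\eta/k)$, if it is any other pick in $X$;
- $1$, otherwise.

Given the past, let $P$ be the probability that $i$ picks a column of $X$, and let $P'$ be the probability that it has an ordinary hit in $X$. Either $P'=0$, or the player is not exceptional and $r^i$ is uniform. In both cases $P'\le P/k+k\beta$. Thus
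$$E[\Phi_{\tau,i}\mid\text{past}]=1-P+\frac{P+\eta P'}{1+\eta/k}\le1+k\beta .$$
By Lemma 2.1, the product of all the factors has expectation at most $e^{kwR\beta}=e$.

Suppose that every column of $X$ receives at least $(1-\epsilon/2)C$ ordinary hits. There are at most $Dm$ picks in $X$, and $m/k\le(1-7\epsilon/8)C$ for large $M$. Since $\ln(1+\eta)\ge\eta(1-\eta/2)$, the logarithm of the product is at least
$$D\eta\Big[\big(1-\tfrac\epsilon8\big)\big(1-\tfrac\epsilon2\big)C-\tfrac mk\Big]\ge\frac{D\epsilon^2C}{16}.$$
By Markov's inequality and a union bound, the probability that this happens for some $X$ is at most
$$(kw)^D\cdot e\cdot e^{-D\epsilon^2C/16}\le e^{-D\epsilon^2C/32}\le e^{-R\ln^3M}.$$
The first inequality holds for large $M$, and the second uses $R\le k^2C$. □

**LEMMA 2.3** *For large $M$, if the event of Lemma 2.2 occurs, then the play does not fail.*

PROOF. Call a column *bad* if, over the whole play, it receives at least $(1-\epsilon/2)C$ ordinary hits or at least $\epsilon C/8$ hits from exceptional players. Exceptional players have at most $R$ hits in total. So at most $8R/(\epsilon C)\le8k^2/\epsilon\le D$ columns are bad for the second reason, and at most $2D$ columns are bad.

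We claim that only bad columns become closed. Otherwise, consider the first round in which a column $c$ that is not bad becomes closed. Each hit on $c$ up to and including this round is ordinary, or comes from an exceptional player, or occurs when $c$ shares a group with a bad column. There are at most $2D$ rounds of the last kind. Hence
$$p_c<(1-\epsilon/2)C+\epsilon C/8+2D\le(1-\epsilon/4)C,$$
a contradiction.

A closed column can be hit only when it has the fewest hits in its group, and then the whole group is closed. As $k\ge2$, it then shares the group with another bad column. This happens in at most $2D$ rounds. Thus every column always satisfies $p_c<(1-\epsilon/4)C+1+2D\le C$, and no state of the play is unsafe. □

**The second rule:** Assume now that $C<k^3$, so that $k>M^{1/4}$. The number of hits in one column need no longer be concentrated, as $C$ may be 1. Instead, we balance the hits over many columns and keep a few tracks in reserve.

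Put $w=256R^7$, $J=\lfloor3\log_2R\rfloor+1$, and $s=k-4J$. For large $M$ we have $s\ge(1-\epsilon/8)k$. Tracks $1,\dots,s$ are *regular*. The remaining *reserve* tracks are divided, in order, into $J$ *tiers* of four tracks each.

**LEMMA 2.4** *There are permutations $f_{\tau,l}$ of $[w]$, for $\tau\in[R]$ and $l\in[4]$, such that every $F\subseteq[R]\times[w]$ with $|F|\le R^3$ satisfies*
$$\big|\{(l,f_{\tau,l}(i)):(\tau,i)\in F,\ l\in[4]\}\big|\ge2|F|.$$

PROOF. Choose the permutations independently and uniformly. Fix $F$ of size $v$, where $1\le v\le R^3$, and reveal its $4v$ pairs $(l,f_{\tau,l}(i))$ one at a time. Each repeats an earlier pair with conditional probability at most $v/(w-v)\le2R^3/w$. A violation requires at least $2v$ repeats, so it has probability at most $2^{4v}(2R^3/w)^{2v}$. There are at most $(Rw)^v$ sets of size $v$. The total probability of a violation is therefore at most $\sum_{v\ge1}(64R^7/w)^v=\sum_{v\ge1}4^{-v}<1$. □

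In round $\tau$, the $l$th track of every tier uses the permutation $f_{\tau,l}$. Regular tracks use the identity, so the columns $(1,i),\dots,(s,i)$ always belong to player $i$.

Put $T=(1-\epsilon/2)M$ and $B=T-m$. For large $M$ we have $B\ge\epsilon M/3\ge C$. For a regular column $c$ and a player $i$, define
$$W_c=\frac{C-p_c}{T-y_c},\qquad S_i=\sum_{b=1}^sW_{(b,i)} .$$
Thus $0\le W_c\le C/B\le1$. Informally, $W_c$ is the rate of hits that column $c$ can still afford. In the initial state,
$$S_i=sC/T\ge(1-\epsilon/8)(1+\epsilon/2)\ge1+\epsilon/4 .$$

Player $i$ is *stuck* in a state if $S_i<1$. The rule is as follows.

- If $i$ is not stuck, then $r^i_b=W_{(b,i)}/S_i$ on the regular tracks, and $r^i_b=0$ on the reserve tracks.
- If $i$ is stuck, then $r^i$ puts probability one on the first reserve track $b$ with $p_{c_\tau(i,b)}=0$, or on track $k$ if there is none.

**LEMMA 2.5** *For large $M$, with probability at least $1-\exp(-R\ln^3M)$, fewer than $R^2$ players are ever stuck.*

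PROOF. Fix a set $X$ of $R^2$ players. Let $\Delta_{\tau,i}$ be the change of $S_i$ in round $\tau$, provided that $i\in X$, the round is played, and $i$ has not been stuck in any state up to the start of the round. In all other cases let $\Delta_{\tau,i}=0$.

Consider the first case. A pick on a reserve track leaves $S_i$ unchanged. If $i$ picks a regular column $c$, and $\chi\in\{0,1\}$ indicates a hit, then
$$\Delta_{\tau,i}=\frac{C-p_c-\chi}{T-y_c-1}-\frac{C-p_c}{T-y_c}=\frac{W_c-\chi}{T-y_c-1}.$$
The denominator is at least $B$, because $y_c\le m-1$. So $|\Delta_{\tau,i}|\le1/B$.

Suppose also that $i$ is not exceptional. Since $r^i_b\le W_{(b,i)}$ on regular tracks, condition 3 of Definition 2.1 gives
$$E[\Delta_{\tau,i}\mid\text{past}]\ge-\frac{k\beta}B,\qquad E[\Delta_{\tau,i}^2\mid\text{past}]\le\frac{2C/B+k\beta}{B^2}\le\frac{3C}{B^3}.$$
For the second bound we used $(W_c-\chi)^2\le W_c+\chi$ and $k\beta\le1/B$.

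Let $\alpha=\epsilon^4M/648$, so that $\alpha\le B$, and put $\Phi_{\tau,i}=\exp(-\alpha\Delta_{\tau,i})$. As $e^{-x}\le1-x+x^2$ for $|x|\le1$, a player of $X$ that is not exceptional has
$$E[\Phi_{\tau,i}\mid\text{past}]\le\exp(k\beta+3\alpha^2C/B^3).$$
An exceptional player has $\Phi_{\tau,i}\le e$, and players outside $X$ have $\Phi_{\tau,i}=1$. Moreover, $R^2k\beta\le1$, and $RC\le M^2$ implies
$$\frac{3R\alpha^2C}{B^3}\le\frac{81\alpha^2}{\epsilon^3M}=\frac{\alpha\epsilon}8 .$$
Lemma 2.1 now gives $E[\prod\Phi_{\tau,i}]\le\exp(2R+R^2\alpha\epsilon/8)$.

If every player of $X$ is stuck at some time, then $\sum\Delta_{\tau,i}\le-R^2\epsilon/4$. By Markov's inequality, this has probability at most $\exp(2R-R^2\alpha\epsilon/8)$. There are at most $w^{R^2}$ choices of $X$, and $\alpha\epsilon/8\ge1+\ln w$ for large $M$. The total probability is at most $\exp(2R-R^2)$, which is at most $\exp(-R\ln^3M)$ for large $M$. □

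**LEMMA 2.6** *If fewer than $R^2$ players are ever stuck, then the play does not fail.*

PROOF. For $0\le j\le J$, let $F_j$ be the set of pairs $(\tau,i)$ such that the play reaches a non-final state with round number $\tau$, player $i$ is stuck in this state, and all columns of its group in tiers $1,\dots,j$ have already been hit. Then $F_J\subseteq\dots\subseteq F_0$ and $|F_0|\le R^3$.

Let $j\ge1$. By Lemma 2.4, the groups of the pairs in $F_j$ contain at least $2|F_j|$ distinct columns of tier $j$. Each such column was hit by some player $i'$ in some round $\tau'$. By the rule and condition 2 of Definition 2.1, $(\tau',i')\in F_{j-1}$. A pair accounts for at most one hit, so $|F_{j-1}|\ge2|F_j|$. As $2^J>R^3$, the set $F_J$ is empty.

Hence a stuck player is always directed to a column with no hits. Any other player is directed only to columns with $W_c>0$, that is, with $p_c<C$. So no state of the play is unsafe. □

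Combining the two cases, we obtain the following.

**THEOREM 2.1** *For large $M$ there are $w\le256M^{14}$, a layout, and a rule such that every fair play fails with probability at most $\exp(-R\ln^3M)$. The layout can be found in time $\exp(M^{O(1)})$, and the rule can be evaluated in time $M^{O(1)}$.*

PROOF. If $C\ge k^3$, use Lemmas 2.2 and 2.3. Otherwise use Lemmas 2.5 and 2.6, and find the permutations of Lemma 2.4 by exhaustive search. □

## 3. A Lower Bound of $(1-\epsilon)kC$ Machines

In this section we reduce 3SAT to machine minimization for JISP$k$. We keep the notation of Section 2, and fix the number $w$, the layout, and the rule of Theorem 2.1. We start from the standard hardness of Label Cover, which follows from the PCP theorem [2, 3] and the parallel repetition theorem [18].

**LEMMA 3.1 ([2, 3, 18])** *Given a 3SAT formula $\varphi$ of size $N$ and $\delta\in(0,1/2]$, one can construct in time $N^{O(\log(1/\delta))}$ a bipartite multigraph $(U,V,E)$, a set $\Sigma$ of size $\delta^{-O(1)}$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$, with the following property. Say that a labeling $\sigma:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\delta$ fraction of them. The implied constants are absolute.*

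Put $K=2/\beta=2kwR$, and apply the lemma with $\delta=w^{-2}K^{-4}$.

**Questions and answers:** Let $L=\lceil\log_2w\rceil$, and give the players distinct binary codewords of length $L$. The set of *questions* is $Q=(U\cup V)^L$, and the set of *answers* is $A=\Sigma^L$. Note that $\ln|A|=O(\ln^2M)$.

A *seed* is a tuple $\rho=(e_1,\dots,e_L)$ of edges, where $e_l=(u_l,v_l)$. For a seed $\rho$, a vector $z\in A$, and a player $i$, define $q_i(\rho)\in Q$ and $a_i(\rho,z)\in A$ coordinate by coordinate. If bit $l$ of the codeword of $i$ is 0, their $l$th coordinates are $u_l$ and $z_l$, respectively. If it is 1, they are $v_l$ and $\pi_{e_l}(z_l)$.

**LEMMA 3.2** *Suppose that $\varphi$ is unsatisfiable. For each player $i$ and question $q$, let $\mathcal L_i(q)$ be a set of at most $K^2$ answers. Then there is a seed $\rho$ such that, for every $z\in A$, at most one player $i$ has $a_i(\rho,z)\in\mathcal L_i(q_i(\rho))$.*

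PROOF. Say that two players *agree* on $\rho$ if, for some $z$, the stated membership holds for both. Fix distinct players $i,i'$. We may assume that, for some $l$, bit $l$ is 0 for $i$ and 1 for $i'$. Fix all edges of the seed except $e_l=(u,v)$. The question of $i$ now depends only on $u$, and the question of $i'$ only on $v$.

Label each $u\in U$ by the $l$th coordinate of a random member of the corresponding list of $i$. Label each $v\in V$ in the same way from the lists of $i'$. Use an arbitrary label if a list is empty. If $e_l$ makes the two players agree, then it is satisfied with probability at least $K^{-4}$. So at most a $K^4\delta=w^{-2}$ fraction of the choices of $e_l$ make them agree.

Thus each pair agrees on a uniform seed with probability at most $w^{-2}$. As there are fewer than $w^2$ pairs, there is a seed on which no pair agrees. □

**Hashing:** Encode the answers as distinct vectors in $\{0,1\}^\ell$, where $\ell=\lceil\log_2|A|\rceil$. Let $\mathcal H$ be the family of maps
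$$h(a)=\xi_0+\sum_{j=1}^\ell\xi_ja_j \bmod K,$$
indexed by $\xi\in\mathbb Z_K^{\ell+1}$. For uniform $h$ and distinct $a,a'$, the values $h(a)$ and $h(a')$ are independent and uniform. Indeed, their difference contains some $\xi_j$ with coefficient $\pm1$ and does not contain $\xi_0$.

**LEMMA 3.3** *For every $f:\mathcal H\to[k]$ there is a set $\mathcal L(f)$ of at most $K^2$ answers such that, for all $a\notin\mathcal L(f)$, $b\in[k]$, and $Z\subseteq\mathbb Z_K$,*
$$\Pr_h[f(h)=b,\ h(a)\in Z]\le\frac{|Z|}K\Pr_h[f(h)=b]+\frac1K .$$

PROOF. Work in $L^2(\mathcal H)$ with the uniform measure. Let $f_b$ be the indicator of $f(h)=b$, and put $\psi_{b,a}=E[f_b\mid h(a)]-E[f_b]$. This is the orthogonal projection of $f_b$ onto the space of mean-zero functions of $h(a)$. By pairwise independence, these spaces are orthogonal for distinct $a$. Bessel's inequality gives
$$\sum_a\sum_b\|\psi_{b,a}\|^2\le\sum_b\|f_b\|^2=1 .$$
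Let $\mathcal L(f)$ consist of the answers $a$ with $\sum_b\|\psi_{b,a}\|^2>K^{-2}$. There are at most $K^2$ of them. The probability in the lemma equals $E[f_b]\,|Z|/K+E[\psi_{b,a}\mathbf 1_{h(a)\in Z}]$. For $a\notin\mathcal L(f)$, the last term is at most $\|\psi_{b,a}\|\le1/K$. □

We use hash values to sample from the rule. For a probability vector $r$ and $u\in\{0,\dots,K-1\}$, let $\mathrm{sel}(r,u)$ be the index $b$ with
$$r_1+\dots+r_{b-1}\le u/K<r_1+\dots+r_b .$$
At most $Kr_b+1$ values of $u$ select $b$, and none does if $r_b=0$.

**The tree of histories:** A *move* is a tuple $\mu=(\rho,h_1,\dots,h_w,o_1,\dots,o_w)$, where $\rho$ is a seed, $h_i\in\mathcal H$, and $o_i\in[k]$. A *scenario* is a sequence $\mathbf z=(z^1,\dots,z^R)\in A^R$. We define recursively a tree of sequences of moves, called *histories*, and a state $\mathrm{st}(H,\mathbf z)$ for every history $H$ and scenario $\mathbf z$.

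The root is the empty history, and has the initial state in every scenario. A history $H$ is *live* if $\mathrm{st}(H,\mathbf z)$ is non-final and safe for **every** $\mathbf z$. Only live histories have children.

Let $H$ be live and of length $\tau-1$. It has a child $H\mu$ for every move $\mu$. Let $r^1,\dots,r^w$ be the vectors given by the rule in $\mathrm{st}(H,\mathbf z)$. The state $\mathrm{st}(H\mu,\mathbf z)$ results from one round in which player $i$ picks $o_i$, and this pick is a hit exactly when
$$o_i=\mathrm{sel}\big(r^i,\ h_i(a_i(\rho,z^\tau))\big).\tag{1}$$

Histories have length at most $R$. The state of $H$ depends only on the first $|H|$ entries of the scenario. Its vector of picks, which we denote by $y(H)$, does not depend on the scenario at all.

**The instance:** Let $n_1=|Q||\mathcal H|+1$, and let $n_2$ be the number of moves. Every history $H$ has a segment $\mathrm{cell}(H,c)$ of the time line for every column $c$. The cells of the root are $kw$ disjoint segments of length $(n_1n_2)^R$ with integer endpoints.

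Let $H$ be live and of length $\tau-1$. Cut each of its cells into $n_1$ equal *slots*. One slot is called *idle*, and the others are labeled by the pairs $(q,h)\in Q\times\mathcal H$. Cut each slot into $n_2$ equal *pieces*, labeled by the moves.

- *Jobs.* For every player $i$ and pair $(q,h)$ there is a job $(H,i,q,h)$. It has $k$ intervals. Its interval on track $b$ is the slot labeled $(q,h)$ in $\mathrm{cell}(H,c_\tau(i,b))$.
- *Cells of the children.* Let $\mu=(\rho,h_1,\dots,h_w,o_1,\dots,o_w)$. If $c=c_\tau(i,o_i)$ for some $i$, then $\mathrm{cell}(H\mu,c)$ is the piece labeled $\mu$ in the slot labeled $(q_i(\rho),h_i)$ of $\mathrm{cell}(H,c)$. Otherwise it is the piece labeled $\mu$ in the idle slot of $\mathrm{cell}(H,c)$.

The *depth* of a job or cell is the length of its history. Cells of equal depth are pairwise disjoint, and so are job intervals of equal depth. The job intervals form a laminar family with integer endpoints, and all intervals of a job have the same length.

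**LEMMA 3.4** *If $\varphi$ is satisfiable, then $\mathrm{OPT}\le C$.*

PROOF. Let $\sigma$ satisfy all edges, and apply it to questions coordinate by coordinate. For a seed $\rho$, put $z(\rho)=(\sigma(u_1),\dots,\sigma(u_L))$. Then
$$\sigma(q_i(\rho))=a_i(\rho,z(\rho))\quad\text{for all }i.\tag{2}$$
For a history $H$ with seeds $\rho_1,\dots,\rho_{|H|}$, let its *true state* be its state in any scenario that begins with $z(\rho_1),\dots,z(\rho_{|H|})$. Let $p(H)$ be the vector of hits in this state. Schedule the job $(H,i,q,h)$ on track $\mathrm{sel}(r^i,h(\sigma(q)))$, where $r^i$ is given by the rule in the true state of $H$.

We claim that every point of $\mathrm{cell}(H,c)$ lies in exactly $p_c(H)$ selected intervals of depth less than $|H|$. This is clear at the root. Assume it for a live history $H$ of length $\tau-1$, and consider $\mathrm{cell}(H\mu,c)$.

If $\mu$ does not pick $c$, this cell lies in an idle slot. It meets no job interval of depth $|H|$, and $p_c(H\mu)=p_c(H)$.

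If $c=c_\tau(i,o_i)$, the cell meets exactly one job interval of depth $|H|$, and is contained in it. This is the interval of $(H,i,q_i(\rho),h_i)$ on track $o_i$. By (1) and (2), it is selected exactly when the pick of $i$ is a hit. This proves the claim.

Now take any covered point, and the deepest selected interval that contains it. This interval is a slot of some $\mathrm{cell}(H,c)$, and the point lies in $p_c(H)+1$ selected intervals. In the true state of $H$, the rule gives column $c$ positive probability. This state is safe because $H$ is live. Hence $p_c(H)+1\le C$. □

**LEMMA 3.5** *For large $M$, if $\varphi$ is unsatisfiable, then $\mathrm{OPT}\ge m$.*

PROOF. Fix a selection of one interval for every job. Let $f_{H,i,q}(h)$ be the track selected for the job $(H,i,q,h)$. We walk down from the root until we reach a history that is not live. At a live history $H$, the next move is chosen as follows.

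(i) Apply Lemma 3.2 to the lists $\mathcal L_i(q)=\mathcal L(f_{H,i,q})$ of Lemma 3.3. Let $\rho$ be the first seed, in a fixed order, with the property stated there.

(ii) Choose $h_1,\dots,h_w\in\mathcal H$ independently and uniformly, and put $o_i=f_{H,i,q_i(\rho)}(h_i)$.

The cell of every picked column thus moves into a selected interval. By induction, for every history $H$ on the walk, $\mathrm{cell}(H,c)$ is contained in at least $y_c(H)$ selected intervals. It therefore suffices to show that, with positive probability, the walk ends in a history with $y_c(H)=m$ for some $c$.

Fix a scenario $\mathbf z$. We check that the states $\mathrm{st}(H,\mathbf z)$ along the walk form a fair play, where the past is the current history. The walk stops as a function of the past, and it does stop if the state is final or unsafe.

Given a live $H$ of length $\tau-1$, the seed $\rho$ and the vectors $r^i$ are fixed. The outcome of player $i$ depends only on $h_i$, which gives condition 1. Condition 2 follows from (1).

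Declare $i$ exceptional if $a_i(\rho,z^\tau)\in\mathcal L_i(q_i(\rho))$. By the choice of $\rho$, there is at most one such player. For any other player, apply Lemma 3.3 with $a=a_i(\rho,z^\tau)$ and $Z=\{u:\mathrm{sel}(r^i,u)=b\}$. We get
$$\Pr[o_i=b\text{ and the pick is a hit}]\le\Big(r^i_b+\frac1K\Big)\Pr[o_i=b]+\frac1K\le r^i_b\Pr[o_i=b]+\beta,$$
which is condition 3.

If the walk ends in a history whose states are not final, then one of these states is unsafe, and the play of the corresponding scenario fails. By Theorem 2.1 and a union bound over scenarios, this has probability at most
$$|A|^R\exp(-R\ln^3M).$$
As $\ln|A|=O(\ln^2M)$, this is less than 1 for large $M$. □

This yields our main result.

**THEOREM 3.1** *There is an absolute integer constant $c_0$, and for every $\epsilon>0$ there is $M_0$, such that the following holds. Given $k\ge2$ and $C\ge1$ with $kC\ge M_0$, and a 3SAT formula $\varphi$ of size $N\ge2$, one can construct deterministically, in time $N^{(kC)^{c_0}}$, an instance of JISP$k$ such that:*

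- *if $\varphi$ is satisfiable, then $\mathrm{OPT}\le C$;*
- *if $\varphi$ is unsatisfiable, then $\mathrm{OPT}\ge(1-\epsilon)kC$.*

*The intervals form a laminar family, and all intervals of a job have the same length. In particular, for fixed such $k$ and $C$, it is NP-hard to distinguish the two cases.*

PROOF. By decreasing $\epsilon$, we may assume that it is rational and at most $1/2$. Lemmas 3.4 and 3.5 give the gap.

For the running time, $w$, $R$, and $K$ are $M^{O(1)}$. The numbers of seeds and questions are $N^{O(\ln^2M)}$, and $|\mathcal H|=\exp(O(\ln^3M))$. Hence the numbers of histories, jobs, and scenarios, as well as the time horizon, are at most $N^{M^{O(1)}}$. We decide whether a history is live by enumerating the scenarios. □

**COROLLARY 3.1** *Fix $k\ge2$, $\epsilon\in(0,1)$, and $a\ge0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm schedules every instance of JISP$k$ on at most $(k-\epsilon)\mathrm{OPT}+a$ machines.*

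PROOF. Apply Theorem 3.1 with $\epsilon/(2k)$ in place of $\epsilon$, and with a sufficiently large constant $C>2a/\epsilon$. For a satisfiable formula, the algorithm uses fewer than $(k-\epsilon/2)C$ machines. For an unsatisfiable formula, this is impossible. □

**COROLLARY 3.2** *There is an absolute constant $\gamma>0$ such that the following hold for every $\epsilon\in(0,1)$.*

(i) *For every sufficiently large fixed $k$, it is NP-hard to distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}\ge(1-\epsilon)k$ in JISP$k$.*

(ii) *Unless NP has deterministic quasi-polynomial time algorithms, no polynomial time algorithm makes this distinction for all sufficiently large $n$, on instances with $n$ jobs and $k=\lfloor(\log_2n)^\gamma\rfloor$.*

PROOF. Part (i) is the case $C=1$ of Theorem 3.1. For part (ii), take $C=1$, $k=\lceil\log_2N\rceil$, and $\gamma=1/(c_0+1)$. The instance has at most $2^{k^{c_0+1}}$ jobs. Add jobs with isolated intervals until it has exactly this many. Then $k=(\log_2n)^\gamma$, and $n$ is quasi-polynomial in $N$. □

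**Faster Machines** Suppose that the algorithm's machines have speed $\lambda$, for a fixed positive integer $\lambda$. A job then runs, without interruption, in any subinterval of length $|I|/\lambda$ of one of its intervals $I$. A small change in the construction shows that this does not help.

Cut each slot into $2\lambda$ equal *parts*, and extend each move by numbers $t_1,\dots,t_w\in[2\lambda]$. Cut each part into pieces labeled by the extended moves, and scale the time line so that endpoints remain integral. The cell of a child in the column picked by player $i$ is now taken from part $t_i$ of the appropriate slot. In an idle slot, use the first part. The definition of the states ignores the numbers $t_i$.

The proof of Lemma 3.4 is unchanged, and gives a schedule on $C$ machines of speed 1. In the proof of Lemma 3.5, the execution of the job $(H,i,q_i(\rho),h_i)$ is as long as two parts, so it contains a whole part of its slot. Let $t_i$ be the first such part. The new cell then lies inside the execution of this job, and the rest of the proof is the same. We obtain the following.

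**THEOREM 3.2** *Fix $\epsilon>0$, a positive integer $\lambda$, and $k\ge2$, $C\ge1$ with $kC\ge M_0$, where $M_0$ is as in Theorem 3.1. It is NP-hard to distinguish instances of JISP$k$ that fit on $C$ machines of speed 1 from instances that need at least $(1-\epsilon)kC$ non-preemptive machines of speed $\lambda$.*

## 4. A Matching Upper Bound

In this section we record the rounding argument that Theorem 3.1 shows to be asymptotically optimal. It uses only standard facts, and we claim no novelty for it.

Let job $j$ have a weight $\omega_j\ge0$ and a nonempty list $\mathcal I(j)$ of at most $k$ intervals. The following linear program bounds from above the weight that can be scheduled on $C$ machines. Here $t$ ranges over the left endpoints of the intervals.
$$\begin{aligned}
\text{maximize}\quad&\textstyle\sum_j\omega_j\sum_{I\in\mathcal I(j)}x_{j,I}\\
\text{subject to}\quad&\textstyle\sum_{I\in\mathcal I(j)}x_{j,I}\le1&&\forall j,\\
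&\textstyle\sum_j\sum_{I\in\mathcal I(j):\,t\in I}x_{j,I}\le C&&\forall t,\\
&x\ge0 .
\end{aligned}$$

**THEOREM 4.1** *For weighted JISP$k$, one can find in polynomial time a schedule on $kC$ machines whose weight is at least that of the best schedule on $C$ machines. In particular, machine minimization for JISP$k$ has a polynomial time $k$-approximation.*

PROOF. Let $x$ be an optimal solution of the linear program. For each job $j$, let $I_j$ be an interval that maximizes $x_{j,I}$, and put $\bar x_j=\sum_Ix_{j,I}$. Then $\bar x_j\le kx_{j,I_j}$, so $\bar x$ satisfies
$$0\le\bar x_j\le1\quad\forall j,\qquad\sum_{j:\,t\in I_j}\bar x_j\le kC\quad\forall t .$$
The matrix of the time constraints has consecutive ones in each column, and is therefore totally unimodular. A vertex of this polytope that maximizes the weight is integral, and its weight is at least that of $x$. The intervals it selects cover no point more than $kC$ times.

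For machine minimization, use unit weights and try $C=1,2,\dots$ until all jobs are scheduled. This happens for some $C\le\mathrm{OPT}$. □
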